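# Gene prescreening and the testing C-index in gene–environment interaction analysis under the null Cox model

Claude

*Autonomous unpublished manuscript*

**Abstract** In gene–environment (G-E) interaction analysis of survival data, genes are often screened using all subjects, and penalized methods are then compared by their C-index over random splits. We determine the effect of this screening when the outcome is pure noise and the genes are independent and Gaussian. Tuning is deterministic, the penalty is mildly concave, and the number of selected genes grows like a power of the sample size with exponent below 1/2. For MCP, group MCP and the hierarchical sparse group MCP, we obtain the leading term of the inflation and a sharp boundary for the C-index to keep its usual normal limit. Suppose that a joint test of main effects and interactions retains $d$ of $p$ genes, a fraction $\gamma$ of the subjects is used for training, and $k$ genes are selected. On the logarithmic scale, the boundary is
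$$\sqrt{\log(p/d)}=\sqrt{\gamma\log(p/k)}-\sqrt{(1-\gamma)\log(k)/2}.$$
Other screens treat the methods unequally. With a mild screen on interactions, a mild interaction penalty and equal numbers of selected genes, the sparse group MCP beats both alternatives on pure noise with probability tending to one.

**Keywords** Gene–environment interaction analysis · Cox model · Marginal screening · C-index · Selection bias

## 1 Introduction

Cancer prognosis studies typically measure tens of thousands of genes on a few hundred subjects, so joint G-E interaction analysis often begins with a marginal screening. Fang et al. (2023) develop a sparse group MCP for the Cox model that respects the "main effects, interactions" hierarchy. In their analysis of stomach adenocarcinoma (STAD), a supervised screening reduces 19,037 genes to 600, and the subjects are then split 4:1. The mean testing C-index is 0.723 for their method, 0.714 for MCP and 0.708 for group MCP.

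As described, the screening uses the testing outcomes. There are two natural defenses of this practice. First, the screening is mild, since the final model has only 11 genes. Second, all methods receive the same 600 genes, so their comparison should remain fair. We ask when these defenses are correct.

It is well known that screening can manufacture significance (Freedman 1983) and that selecting genes before validation can be very optimistic (Ambroise and McLachlan 2002; Simon et al. 2003). The work closest to ours considers a preliminary screening followed by a properly validated second selection. McLachlan et al. (2008, Sect. 7) report numerical evidence that the bias matters only when the retained set is relatively small. Later assessments of supervised screening are also empirical (Hornung et al. 2015; Korkmaz 2026), while Moscovich and Rosset (2022) study unsupervised preprocessing. General arguments from adaptive data analysis (Dwork et al. 2015; Russo and Zou 2020) bound the bias by a multiple of $\{d\log(ep/d)/n\}^{1/2}$. This bound is vacuous for $d\ge n$, and it gets worse as the screening gets milder. We are not aware of an earlier boundary or bias formula for the two-stage procedure.

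In this article, we derive both under a null model. The first defense is correct for MCP on one side of an explicit boundary, which allows $d\gg n$. The second is incorrect in general. The sparse group penalty can admit a gene on the strength of its main effect, together with an interaction that the screening chose using the testing data. This can give it a spurious advantage over both MCP and group MCP.

The calibration by powers of $p$ follows Donoho and Jin (2004), and conditioning on Gaussian scores is familiar from data carving (Fithian et al. 2014). Our expansion of the C-index is in the spirit of Sherman (1993).

## 2 Methods

Subject $i=1,\ldots,n$ has G variables $X_{i1},\ldots,X_{ip}$, E variables $\mathbf E_i\in\mathbb R^q$, event time $T_i$ and censoring time $T_i^c$. We observe $Y_i=\min(T_i,T_i^c)$ and $\delta_i=I(T_i\le T_i^c)$. Let $\bar\delta=\Pr(\delta_i=1)$ and $\mathbf F_i=(1,\mathbf E_i^\top)^\top$, with coordinates indexed by $0,\ldots,q$. The Cox risk score is
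$$m_i(\boldsymbol\phi)=\sum_{j=1}^pX_{ij}\mathbf F_i^\top\mathbf b_j+\mathbf E_i^\top\boldsymbol\eta,\qquad \boldsymbol\phi=(\mathbf b_1,\ldots,\mathbf b_p,\boldsymbol\eta).$$
Thus $b_{j0}$ is a main effect and $b_{j1},\ldots,b_{jq}$ are interactions. We study the following procedure.

**Step 1 (screening).** Let $\hat M_i=\delta_i-\hat\Lambda(Y_i)$, where $\hat\Lambda$ is the Nelson–Aalen estimate from all subjects. The standardized Cox score of gene $j$ is
$$\mathbf S_j=(n\bar\delta)^{-1/2}\sum_{i=1}^n\hat M_iX_{ij}\mathbf F_i.$$
Retain the set $\mathcal D$ of the $d$ genes with the largest $\|\mathbf S_{j,\mathcal K}\|$. Here $\mathcal K$ is $\{0\}$ (*main-effect screen*), $\{1,\ldots,q\}$ (*interaction screen*) or $\{0,\ldots,q\}$ (*joint screen*).

**Step 2 (estimation).** Independently of the data, choose $n_1=\lfloor\gamma n\rfloor$ training subjects, with $\gamma\in(0,1)$ fixed. Let $\mathcal L_{n_1}$ be their log partial likelihood divided by $n_1$. With $\mathbf b_j=\mathbf 0$ for $j\notin\mathcal D$, the objective function is
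$$Q(\boldsymbol\phi)=-\mathcal L_{n_1}(\boldsymbol\phi)+\sum_{j\in\mathcal D}P(\mathbf b_j;\lambda_1,\lambda_2,\kappa).$$
Let $\rho(x;\lambda,\kappa)=\int_0^{|x|}(\lambda-y/\kappa)_+\mathrm dy$ (Zhang 2010). The three penalties compared by Fang et al. (2023), with $\sqrt{q+1}$ absorbed into $\lambda_1$, are
$$P=\begin{cases}\sum_{l=0}^q\rho(b_l;\lambda_1,\kappa)&\text{(MCP)},\\ \rho(\|\mathbf b\|;\lambda_1,\kappa)&\text{(group MCP, grMCP)},\\ \rho(\|\mathbf b\|;\lambda_1,\kappa)+\sum_{l=1}^q\rho(b_l;\lambda_2,\kappa)&\text{(sparse group MCP, sgMCP)}.\end{cases}$$

**Step 3 (evaluation).** With sums over pairs of the $n_2=n-n_1$ testing subjects, compute
$$\hat C=\frac{\sum_{i\ne i'}\hat w_{ii'}I\{m_i(\hat{\boldsymbol\phi})>m_{i'}(\hat{\boldsymbol\phi})\}}{\sum_{i\ne i'}\hat w_{ii'}},\qquad \hat w_{ii'}=\delta_iI(Y_i<Y_{i'})\hat\omega(Y_i).$$
The choice $\hat\omega=1$ gives the index of Harrell et al. (1996). Truncated inverse censoring weights give that of Uno et al. (2011).

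### 2.1 Computation of the inflation

The inflation of $\hat C$ can be computed from a single Gaussian gene. Put $L_h=\lambda_h(n_1/\bar\delta)^{1/2}$ for $h=1,2$, put $\kappa'=\kappa\bar\delta$, and define
$$\mathcal T(\mathbf u)=\arg\min_{\mathbf c}\ \tfrac12\|\mathbf c-\mathbf u\|^2+P(\mathbf c;L_1,L_2,\kappa').$$
For $\kappa'>2$ this problem is strongly convex, and $\mathcal T$ is Lipschitz with constant $(1-2/\kappa')^{-1}$. The map commutes with sign changes and with permutations of the interaction coordinates.

By the optimality conditions, a nonzero $\mathcal T_l(\mathbf u)$ has the sign of $u_l$. For MCP, $\mathcal T_l(\mathbf u)\ne0$ exactly when $|u_l|>L_1$. For sgMCP, and for grMCP with $L_2=0$,
$$\mathcal T_l(\mathbf u)\ne0\iff\|\mathrm{ST}(\mathbf u)\|>L_1\ \text{ and }\ \mathrm{ST}_l(\mathbf u)\ne0,\tag{1}$$
where $\mathrm{ST}_0(\mathbf u)=u_0$ and $\mathrm{ST}_l(\mathbf u)=\mathrm{sgn}(u_l)(|u_l|-L_2)_+$ for $l\ge1$.

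Let $\mathbf U,\mathbf V$ be independent $N(\mathbf 0,\mathbf I_{q+1})$ vectors, representing the training and testing scores, and let $\mathbf Z=\sqrt\gamma\,\mathbf U+\sqrt{1-\gamma}\,\mathbf V$. Choose $t$ with $\Pr(\|\mathbf Z_{\mathcal K}\|>t)=d/p$, and set
$$\mathbf c^\circ=\mathcal T(\mathbf U)I(\|\mathbf Z_{\mathcal K}\|>t),\quad k=p\Pr(\mathbf c^\circ\ne\mathbf 0),\quad \boldsymbol\Omega=p\,\mathbb E(\mathbf c^\circ\mathbf c^{\circ\top}),\quad \boldsymbol\Gamma=p\,\mathbb E(\mathbf c^\circ\mathbf V^\top).$$

Let $M_i=\delta_i-\Lambda(Y_i)$, where $\Lambda$ is the cumulative hazard of $T_i$. Let $w_{ii'}$ be $\hat w_{ii'}$ with $\hat\omega$ replaced by its limit. Define
$$\mu=\frac{\mathbb E\{w_{12}(M_1-M_2)\}}{\mathbb Ew_{12}},\qquad \sigma^2=\frac{\mathbb E[\{\mathbb E(w_{12}-w_{21}\mid Y_1,\delta_1)\}^2]}{12(\mathbb Ew_{12})^2}.$$
We have $\mu>0$, because $M_1>M_2$ almost surely when $w_{12}>0$. The constant $\sigma^2$ is the usual asymptotic variance of the C-index of a continuous score unrelated to survival. The inflation will be shown to be
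$$B_n=\frac{\mu}{(2\pi\bar\delta n_2)^{1/2}}\ \mathbb E\left\{\frac{\mathbf F_1^\top\boldsymbol\Gamma\mathbf F_1}{(\mathbf F_1^\top\boldsymbol\Omega\mathbf F_1+\mathbf F_2^\top\boldsymbol\Omega\mathbf F_2)^{1/2}}\right\}.\tag{2}$$

### 2.2 Theoretical properties

Let $n\to\infty$ with $q\ge1$, $\kappa$ and the law of $(\mathbf E_i,T_i,T_i^c)$ fixed. Write $a=(2\log p)^{1/2}$. Below, $\tau,\ell_1,\ell_2$ are the limits of $t/a,L_1/a,L_2/a$, and $\mathcal T^*$ is the map $\mathcal T$ with thresholds $\ell_1,\ell_2$. With $g(x)=(\tau-\sqrt\gamma\,x)/\sqrt{1-\gamma}$, define
$$\begin{aligned}\beta&=1-\inf\{\|\mathbf u\|^2+g(\|\mathbf u_{\mathcal K}\|)_+^2:\ \mathcal T^*(\mathbf u)\ne\mathbf 0\},\\ \alpha&=1-\inf\{\|\mathbf u\|^2+g(\|\mathbf u_{\mathcal K}\|)^2:\ \mathcal T^*_{\mathcal K}(\mathbf u)\ne\mathbf 0\}.\end{aligned}\tag{3}$$
Then $\alpha\le\beta$. Roughly, $p^\beta$ genes are selected, and $p^\alpha$ of them pass the screening narrowly and have a nonzero coefficient in a screened coordinate. We impose four conditions.

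**Condition 1** The subjects are i.i.d., and $X_{i1},\ldots,X_{ip},\mathbf E_i,T_i,T_i^c$ are mutually independent. Each $X_{ij}$ is $N(0,1)$, $T_i$ is continuous, and $\bar\delta>0$. The weight $\hat\omega\ge0$ depends only on the $(Y_i,\delta_i)$'s and converges uniformly in probability to a bounded function, for which $\mathbb Ew_{12}>0$.

**Condition 2** $\mathbf E_i$ has mean zero and identity covariance, and $\|\mathbf E_i\|$ is bounded away from zero and infinity.

**Condition 3** $\log p\asymp\log n$, and $d=p^{1-\tau^2+o(1)}$ with $0<\tau<1$.

**Condition 4** $\kappa\bar\delta>2$ and $L_1/a\to\ell_1>\sqrt\gamma\,\tau$. For sgMCP, $L_2/a\to\ell_2>0$. Moreover, $\beta>0$ and $p^\beta\le n^{1/2-2\epsilon_0}$ for some $\epsilon_0>0$.

Under Condition 1, no risk score has any predictive value. The lower bound in Condition 2 holds whenever one E variable is binary. Condition 3 allows $d\gg n$. In Condition 4, $\kappa\bar\delta>2$ makes the curvature of the likelihood exceed the concavity of the penalty. A typical retained gene has a screened training score of size $\sqrt\gamma\,\tau a$, so the bound on $\ell_1$ says that the penalty discards most retained genes.

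**Theorem 1** *Under Conditions 1–4, the following hold for each penalty and each screen.*

*(a) With probability tending to one, $Q$ has exactly one stationary point $\hat{\boldsymbol\phi}$ with $\|\hat{\boldsymbol\phi}\|_1\le n^{-\epsilon_0}$, and it is a local minimizer. It selects $\{1+o_p(1)\}k$ genes, where $k=p^{\beta+o(1)}$.*

*(b) If $2\alpha<\beta$, then $\sqrt{n_2}(\hat C-1/2)\to_dN(0,\sigma^2)$.*

*(c) If $2\alpha>\beta$, then $(\hat C-1/2)/B_n\to_p1$, and $\sqrt n\,B_n=p^{\alpha-\beta/2+o(1)}\to\infty$.*

Throughout, $\hat C$ refers to the estimate in (a), which is set to zero if it is undefined. We call the screening *harmless* when the limit in (b) holds, and *inflating* when $\sqrt n(\hat C-1/2)\to_p\infty$. The next result evaluates the exponents.

**Theorem 2** *Assume Conditions 1–4.*

*(a) Consider any penalty under the joint screen, MCP under any screen, or sgMCP under the main-effect screen with $\ell_2\ge-g(\ell_1)$. Then*
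$$\alpha=\beta-\{\sqrt{\gamma(1-\beta)}-\tau\}_+^2/(1-\gamma).$$
*The screening is harmless if*
$$\tau<\sqrt{\gamma(1-\beta)}-\sqrt{(1-\gamma)\beta/2},\tag{4}$$
*and inflating if the reverse strict inequality holds.*

*(b) Consider grMCP under the main-effect or interaction screen, or sgMCP under the interaction screen with $\ell_2\le\sqrt\gamma\,\tau$. Then $\alpha=\beta$. The screening is always inflating, and $\hat C-1/2=p^{o_p(1)}\sqrt{k/n}$.*

Result (a) gives the boundary in the abstract. A gene that survives a strict training selection would have passed the screening almost regardless of its testing score, so its retention reveals little. In (b), a gene can be selected through coordinates that the screening ignores, and this protection is lost. The methods can then be strictly ordered.

**Theorem 3** *Consider the interaction screen. Suppose that Conditions 1–4 hold for all three methods, with values of $k$ of the same order. Assume $\tau<\sqrt{\gamma(1-\beta)}$, and $\ell_2<\sqrt\gamma\,\tau$ for sgMCP. In terms of the tuning of sgMCP, define*
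$$\varsigma=\frac{\sqrt\gamma\,\tau-\ell_2}{\gamma\ell_1},\qquad \chi=\mathbb E\left[\frac{\|\mathbf E_1\|^2/q}{\{1-\varsigma^2+\varsigma^2(\|\mathbf E_1\|^2+\|\mathbf E_2\|^2)/(2q)\}^{1/2}}\right].$$
*Then $0<\varsigma<1$, and*
$$\hat C_{\rm sgMCP}-\frac12=\{1+o_p(1)\}\frac{\mu\chi\varsigma\ell_2}{2(\pi\bar\delta\gamma)^{1/2}}\sqrt{\frac{k\log p}{n}}.\tag{5}$$
*For the other two methods, $\hat C-1/2=o_p(\sqrt{k\log p/n})$. Moreover,*
$$\Pr(\hat C_{\rm sgMCP}>\hat C_{\rm grMCP}>\hat C_{\rm MCP})\to1.$$

The assumption on $\tau$ says that $d$ exceeds $p^{1-\gamma}k^\gamma$ by a power of $p$. The inflation in (5) tends to zero, but it is an unbounded multiple of the standard error. The conclusions hold for each split, so averaging over a fixed number of splits preserves them. Proofs are in the supplementary material below.

## 3 An example

This example is a calculation from the theorems, not a simulation. Take $p=n^2$, $d=\lfloor n^{3/2}\rfloor$ and $\gamma=0.8$, and tune every method so that $k=n^{0.4}$. Then $\tau=0.5$ and $\beta=0.2$, and (4) holds.

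For sgMCP take $\ell_2^2=0.05$. By Lemma 1 below, $\ell_1^2=0.6125$ for sgMCP under the interaction screen, and $\ell_1^2=0.8$ otherwise.

**Table 1** Behavior of $\hat C-1/2$ on pure noise

| Screen | MCP | grMCP | sgMCP |
|---|---|---|---|
| Joint | harmless | harmless | harmless |
| Main-effect | harmless | $n^{-0.3+o(1)}$ | harmless |
| Interaction | harmless | $n^{-0.3+o(1)}$, below sgMCP | of order $n^{-0.3}\sqrt{\log n}$ |

Only the entry for sgMCP under the main-effect screen is not covered by Theorems 2 and 3. There, by (1), a selected point with $|u_0|\le0.8$ has $\|\mathbf u\|^2>\ell_1^2+0.2$, and one with $|u_0|>0.8$ has $g(|u_0|)^2>0.2$. Hence $\alpha\le0$, and Theorem 1(b) applies.

The choice of marginal test can therefore decide which method wins. Without censoring, with $\hat\omega=1$ and with E variables equal to $\pm1$, we have $\mu=\chi=1$, and (5) is about $0.025\sqrt{k\log p/n}$.

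## 4 The dimensions of the STAD analysis

For $p=19{,}037$, $k=11$ and $\gamma=0.8$, boundary (4) falls at $d\approx420$, so $d=600$ is on the harmless side. The boundary moves to about 1,700 for a model with 50 genes, and to about 5,000 for 11 genes with an equal split.

These figures ignore logarithmic factors and are only indicative. The STAD analysis also lies outside our conditions: its genes are correlated, its clinical variables are prognostic, its tuning is data-driven, and $\kappa\bar\delta\approx0.62$. Fang et al. (2023) do not specify the marginal test. We therefore make no claim that their reported ranking is an artifact.

## 5 Discussion

Under the null model, we have determined when a screening that precedes the split leaves the C-index valid, and how large the inflation is otherwise. The answer depends on whether the penalty selects genes through the coordinates that the screening examines. Giving the same screened genes to all methods does not make their comparison fair. Repeating the screening within each training set avoids the problem, and our results help in reading analyses where this was not done.

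We have not treated the critical case $2\alpha=\beta$, models with $\sqrt n$ or more genes, or the range $\kappa\bar\delta\le2$. Correlated genes, true effects and data-driven tuning also remain open.

## Supplementary material: proofs

Conditions 1–4 are assumed, and the split is treated as fixed. Write $A_n=\tilde O(x_n)$ if $\Pr(\|A_n\|>n^\epsilon x_n)\to0$ for every $\epsilon>0$. In particular, $p^{o(1)}=\tilde O(1)$. Assertions about random quantities hold with probability tending to one. We write $\langle\mathbf A,\mathbf B\rangle=\mathrm{tr}(\mathbf A^\top\mathbf B)$, and $\mathbf e_l$ for the $l$th coordinate vector.

### S.1 The exponents

Put $G(x)=x^2+g(x)_+^2$ and $\nu=g(\ell_1)$. Since
$$x^2+g(x)^2=\tau^2+(x-\sqrt\gamma\,\tau)^2/(1-\gamma),\tag{6}$$
both this function and $G$ have minimum $\tau^2$ at $\sqrt\gamma\,\tau$, and increase strictly beyond that point.

**Lemma 1** *(i) We have $\beta<1-\tau^2$. Except for sgMCP under the interaction screen, $1-\beta=G(\ell_1)$, and $\nu<0$ if and only if $\tau<\sqrt{\gamma(1-\beta)}$.*

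*(ii) The exponent $\alpha$ has the values stated in Theorem 2.*

*(iii) Consider sgMCP under the interaction screen. If $\ell_2>\sqrt\gamma\,\tau$, the first infimum in (3) increases strictly when restricted to $\mathcal T^*_{\mathcal K}\ne\mathbf 0$. Under the assumptions of Theorem 3, $0<\varsigma<1$ and*
$$1-\beta=\ell_1^2+\tau^2-(\tau-\ell_2/\sqrt\gamma)^2.$$
*In that case the minimizers over the closure of $\{\mathcal T^*\ne\mathbf 0\}$ are given by $|u_0|=\ell_1\sqrt{1-\varsigma^2}$ and $\mathbf u_{\mathcal K}=\pm(\ell_2+\varsigma\ell_1)\mathbf e_l$. At these points $g$ equals $g^*=\ell_2\sqrt{(1-\gamma)/\gamma}$.*

*Proof* If $\mathcal T^*(\mathbf u)\ne\mathbf 0$, then $\|\mathbf u\|>\ell_1$. As $g$ is decreasing, $1-\beta\ge G(\ell_1)>\tau^2$. Outside the excepted case, equality follows by taking $\mathbf u=x\mathbf e_l$ with $x\downarrow\ell_1$ and $l\in\mathcal K$, where $l=0$ for sgMCP. Since $G(\tau/\sqrt\gamma)=\tau^2/\gamma$, this proves (i).

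The same points give $1-\alpha\le\ell_1^2+\nu^2$, so $\alpha=\beta$ when $\nu\ge0$. Suppose that $\nu<0$, so that $\ell_1^2=1-\beta$. By (6), points with $\|\mathbf u_{\mathcal K}\|\ge\ell_1$ cost at least $\ell_1^2+\nu^2$ in the second infimum. For MCP, and for the joint screen, there are no other admissible points. For sgMCP under the main-effect screen, the other admissible points have an interaction coordinate above $\ell_2$ in absolute value, and so $\|\mathbf u\|^2\ge\ell_1^2+\ell_2^2\ge\ell_1^2+\nu^2$. Thus $\alpha=\beta-\nu^2$ in the cases of Theorem 2(a).

For grMCP under the other two screens, take $\|\mathbf u_{\mathcal K}\|=\tau/\sqrt\gamma$ and $\|\mathbf u\|\downarrow\ell_1$. This gives $\alpha=\beta$.

It remains to consider sgMCP under the interaction screen. With $x=\|\mathbf u_{\mathcal K}\|$,
$$\sum_{l\ge1}(|u_l|-\ell_2)_+^2\le(x-\ell_2)_+^2.$$
For $x>\ell_2$, equality holds exactly when $\mathbf u_{\mathcal K}$ has one nonzero coordinate. Hence $1-\beta$ is the minimum over $x\ge0$ of
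$$\{\ell_1^2-(x-\ell_2)_+^2\}_++x^2+g(x)_+^2.$$
The sum of the first two terms has derivative $2\ell_2$ on $(\ell_2,\ell_1+\ell_2)$ and $2x$ outside it. The whole function is therefore convex, and strictly convex where $g>0$.

If $\ell_2>\sqrt\gamma\,\tau$, its unique minimizer is $\sqrt\gamma\,\tau$, whereas $\mathcal T^*_{\mathcal K}\ne\mathbf 0$ requires $x>\ell_2$. Otherwise its unique minimizer is $x^*=\ell_2+\ell_1\min(\varsigma,1)$, and $g(x^*)\ge g^*>0$. This gives $\alpha=\beta$.

If $\varsigma\ge1$, then $1-\beta=G(x^*)<\tau^2/\gamma$, which Theorem 3 excludes. Substituting $x^*=\ell_2+\varsigma\ell_1$ completes the proof. ∎

### S.2 A single gene

Let $\mathcal N$ be the event that $\|\mathbf Z_{\mathcal K}\|>t-1$ and $\mathbf U$ is within distance 1 of $\{\mathcal T\ne\mathbf 0\}$.

**Lemma 2** *(i) On $\mathcal N$, the density of $(\mathbf U,\mathbf V)$ is at most $p^{\beta-1+o(1)}$. For every fixed $m$,*
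$$p\,\mathbb E\{(1+\|\mathbf U\|+\|\mathbf V\|)^mI_{\mathcal N}\}\le p^{\beta+o(1)}.$$
*Both $k$ and $\mathrm{tr}\,\boldsymbol\Omega$ equal $p^{\beta+o(1)}$.*

*(ii) The matrices $\boldsymbol\Omega$ and $\boldsymbol\Gamma$ are diagonal and nonnegative, each with equal entries in positions $1,\ldots,q$. Moreover, $\mathrm{tr}\,\boldsymbol\Gamma=p^{\alpha+o(1)}$.*

*Proof* The density at $a(\mathbf u,\mathbf v)$ is a constant times $p^{-\|\mathbf u\|^2-\|\mathbf v\|^2}$, and $t/a\to\tau$. Given $\mathbf u$, the infimum of $\|\mathbf v\|$ over points passing the limiting screen is $g(\|\mathbf u_{\mathcal K}\|)_+$.

If $\mathcal T_l(a\mathbf u)\ne0$, the description in Sect. 2.1 shows that moving the nonzero coordinates of $\mathbf u$ outward by $o(1)$ gives a point with $\mathcal T_l^*\ne0$. This proves the upper bounds in (i), since volumes and polynomial factors contribute only powers of $a$.

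By homogeneity and strong convexity, $\mathcal T(a\mathbf u)/a\to\mathcal T^*(\mathbf u)$ uniformly on compact sets. Integrating over a small ball around a nearly optimal point that is selected and strictly passes the screen gives the lower bounds.

The diagonal form in (ii) follows from the symmetries of $\mathcal T$. Let $r=|\mathcal K|$, and let $\varphi_r$ be the standard Gaussian density on $\mathbb R^r$. The vector $\mathbb E\{\mathbf VI(\|\mathbf Z_{\mathcal K}\|>t)\mid\mathbf U=\mathbf u\}$ vanishes outside $\mathcal K$. By the divergence theorem, its $\mathcal K$-part is
$$\left(\frac t{\sqrt{1-\gamma}}\right)^{r-1}\int_{\|\mathbf y\|=1}\mathbf y\,\varphi_r\!\left(\frac{t\mathbf y-\sqrt\gamma\,\mathbf u_{\mathcal K}}{\sqrt{1-\gamma}}\right)\mathrm d\mathbf y=\psi(\|\mathbf u_{\mathcal K}\|)\frac{\mathbf u_{\mathcal K}}{\|\mathbf u_{\mathcal K}\|}$$
for a scalar function $\psi$. When $r=1$, the integral is a sum of two terms.

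Pairing $\mathbf y$ with $-\mathbf y$ shows that $\psi\ge0$. The Gaussian factor is largest at $\mathbf y=\mathbf u_{\mathcal K}/\|\mathbf u_{\mathcal K}\|$. Hence $\psi(ax)\le p^{-g(x)^2+o(1)}$ uniformly for bounded $x$, with equality uniformly on compact subsets of $(0,\infty)$. For $l\in\mathcal K$,
$$\Gamma_{ll}=p\,\mathbb E\{\psi(\|\mathbf U_{\mathcal K}\|)\,\mathcal T_l(\mathbf U)U_l/\|\mathbf U_{\mathcal K}\|\}.$$
The integrand is nonnegative, so the two bounding arguments used for (i) give $\mathrm{tr}\,\boldsymbol\Gamma=p^{\alpha+o(1)}$. ∎

### S.3 Gaussian coordinates

Let $N(y)$ be the number of subjects at risk at time $y$. The martingale isometry for the Nelson–Aalen estimate gives
$$\mathbb E\sum_i(\hat M_i-M_i)^2=\mathbb E\sum_i\int_0^{Y_i}\frac{\mathrm d\Lambda(y)}{N(y)}=\mathbb E\,\Lambda(\max_iY_i)\le1+\log n,\tag{7}$$
because the $\Lambda(T_i)$ are standard exponential. The same bound holds for the residuals $\hat M_i'$ computed from the training set. Also, $|\hat M_i|\le1+\log n$ and $\mathbb EM_i^2=\mathbb E\Lambda(Y_i)=\bar\delta$.

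Let $\mathcal O$ be the $\sigma$-field generated by all the $(\mathbf E_i,Y_i,\delta_i)$. Let $\mathbf R_1$ and $\mathbf R_2$ have rows $\hat M_i\mathbf F_i^\top/\sqrt{\bar\delta}$ for the training and testing subjects, respectively. By (7),
$$\mathbf R_h^\top\mathbf R_h/n_h=\mathbf I+\tilde O(n^{-1/2}).$$
Set $\mathbf O_h=\mathbf R_h(\mathbf R_h^\top\mathbf R_h)^{-1/2}$, using any matrix with orthonormal columns if the inverse does not exist. Its rows $\mathbf o_i^\top$ are uniformly $\tilde O(n^{-1/2})$.

Let $\mathbf X_j^{(1)}$ and $\mathbf X_j^{(2)}$ be the training and testing values of gene $j$, and put
$$\mathbf U_j=\mathbf O_1^\top\mathbf X_j^{(1)},\qquad \mathbf V_j=\mathbf O_2^\top\mathbf X_j^{(2)}.$$
These vectors are exactly i.i.d. standard Gaussian and independent of $\mathcal O$. Define $\mathbf Z_j$, $\mathbf c_j^\circ$ and $\mathcal N_j$ from them as above. The scores $\mathbf S_j$, and hence $\mathcal D$, are functions of $\mathcal O$ and the $(\mathbf U_j,\mathbf V_j)$.

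The training score is $\mathbf U_j'=(n_1\bar\delta)^{-1/2}\sum_i\hat M_i'X_{ij}\mathbf F_i$. By (7) and Gaussian maximal bounds conditional on $\mathcal O$,
$$\max_j\|\mathbf S_j-\mathbf Z_j\|+\max_j\|\mathbf U_j'-\mathbf U_j\|=\tilde O(n^{-1/2}).\tag{8}$$

The hazard rate of a chi distribution tends to infinity. Chebyshev's inequality for binomial counts therefore shows that the $d$th largest $\|\mathbf Z_{j,\mathcal K}\|$ is $t+\tilde O(d^{-1/2})$. Together with (8), this gives, uniformly in $j$,
$$I(j\in\mathcal D)\ne I(\|\mathbf Z_{j,\mathcal K}\|>t)\ \Longrightarrow\ \big|\|\mathbf Z_{j,\mathcal K}\|-t\big|=\tilde O(n^{-1/2}+d^{-1/2}).\tag{9}$$

### S.4 The penalized estimate

Rescale the coefficients as $\mathbf c=(n_1\bar\delta)^{1/2}\boldsymbol\phi$, with gene blocks $\mathbf c_j$ and E block $\mathbf c_E$.

**Lemma 3** *Theorem 1(a) holds. Moreover, $\hat{\mathbf c}_E=\tilde O(1)$, and $\sum_j\|\hat{\mathbf c}_j-\mathbf c_j^\circ\|\le n^{-\epsilon}\sqrt k$ for some $\epsilon>0$.*

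*Proof* **Curvature.** Let $\mathbf W$ be the full training design matrix divided by $(n_1\bar\delta)^{1/2}$. Its entries are uniformly $\tilde O(n^{-1/2})$. Write $-n_1\mathcal L_{n_1}=f(\mathbf c)=h(\mathbf W\mathbf c)$, where
$$h(\mathbf z)=\sum_i\delta_i\Big(\log\sum_{i'\in\mathcal R_i}e^{z_{i'}}-z_i\Big)$$
and $\mathcal R_i$ is the training risk set.

The Hessian $\mathbf H=\nabla^2h(\mathbf 0)$ equals $\mathrm{diag}(\delta_i-\hat M_i')$ minus a positive semidefinite matrix of trace at most $1+\log n$. In particular, $\|\mathbf H\|\le1+\log n$. The second and third derivatives of $h$ are sums of central moments under tilted weights. As in Huang et al. (2013), comparing the weights gives
$$e^{-2\|\mathbf z\|_\infty}\mathbf H\preceq\nabla^2h(\mathbf z)\preceq e^{2\|\mathbf z\|_\infty}\mathbf H,\qquad |\nabla^3h(\mathbf z)[\mathbf x,\mathbf y,\mathbf y]|\le2\|\mathbf x\|_\infty\,\mathbf y^\top\nabla^2h(\mathbf z)\mathbf y.\tag{10}$$

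Uniformly over column sets $S$ consisting of the E block and $m$ gene blocks, $1\le m\le n$, we claim that
$$\|(\mathbf W^\top\mathbf H\mathbf W-\mathbf I)_{SS}\|=\tilde O(\sqrt{m/n}).\tag{11}$$
Fix a unit vector $\mathbf c$ supported on the gene blocks. Given $\mathcal O$, the entries of $\mathbf W\mathbf c$ are independent centered Gaussian variables. Thus $\mathbf c^\top\mathbf W^\top\mathbf H\mathbf W\mathbf c$ is a weighted sum of $\chi_1^2$ variables with weights $O(n^{-1}\log n)$. By (7), its mean is
$$(n_1\bar\delta)^{-1}\Big\langle\sum_j\mathbf c_j\mathbf c_j^\top,\ \sum_iH_{ii}\mathbf F_i\mathbf F_i^\top\Big\rangle=1+\tilde O(n^{-1/2}),$$
uniformly in $\mathbf c$.

A sum with nonnegative weight vector $\mathbf v$ deviates from its mean by more than $2\|\mathbf v\|_2\sqrt x+2\|\mathbf v\|_\infty x$ with probability at most $2e^{-x}$ (Laurent and Massart 2000, Lemma 1). Take $x$ to be a large multiple of $m\log p$, and use a union bound over supports and $1/4$-nets. This proves (11) for the gene blocks.

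The E block is $\mathbf I+\tilde O(n^{-1/2})$, by (7), the trace bound, and the independence of the centered $\mathbf E_i$ from the outcomes. The cross entries are conditionally centered Gaussian with variance $\tilde O(n^{-1})$. This proves (11).

**Localization.** Put $\mathbf r(\mathbf c)=\mathbf c-\nabla f(\mathbf c)+\nabla f(\mathbf 0)$ and $\mathbf U_E'=-\nabla_Ef(\mathbf 0)=O_p(1)$. Stationarity is equivalent to
$$\mathbf c_j=I(j\in\mathcal D)\,\mathcal T\{\mathbf U_j'+\mathbf r_j(\mathbf c)\},\qquad \mathbf c_E=\mathbf U_E'+\mathbf r_E(\mathbf c).\tag{12}$$

On the ball $\|\boldsymbol\phi\|_1\le n^{-\epsilon_0}$ we have $\|\mathbf W\mathbf c\|_\infty=\tilde O(n^{-\epsilon_0})$. By (11) with $m=2$, the entries of $\mathbf W^\top\mathbf H\mathbf W-\mathbf I$ are uniformly $\tilde O(n^{-1/2})$. In particular,
$$\mathbf c^\top\mathbf W^\top\mathbf H\mathbf W\mathbf c\le\|\mathbf c\|_1\|\mathbf c\|_\infty+\tilde O(n^{-1/2})\|\mathbf c\|_1^2.$$
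Taylor's formula and (10) now give, uniformly on the ball,
$$\|\mathbf r(\mathbf c)\|_\infty\le\tilde O(n^{-1/2})\big(\|\mathbf c\|_1+\mathbf c^\top\mathbf W^\top\mathbf H\mathbf W\mathbf c\big)\le\tilde O(n^{-\epsilon_0})(1+\|\mathbf c\|_\infty).\tag{13}$$

Since $\mathcal T$ is Lipschitz, every solution of (12) in the ball has $\|\mathbf c\|_\infty=\tilde O(1)$ and $\|\mathbf r(\mathbf c)\|_\infty=\tilde O(n^{-\epsilon_0})$. By (8) and (9), it is supported on the set $S$ consisting of the E block and the genes for which $\mathcal N_j$ occurs. Lemma 2 gives $|S|=\tilde O(k)$.

**Existence and uniqueness.** The vectors supported on $S$ with $\|\mathbf c\|_\infty\le n^{\epsilon_0/2}$ form a compact convex subset of the interior of the ball. By (13), the right side of (12) maps this set into itself. Brouwer's theorem gives a solution $\hat{\mathbf c}$.

By (10) and (11), $(\nabla^2f)_{SS}\succeq\{1-o_p(1)\}\mathbf I$ on the ball. The rescaled penalty becomes convex after adding $\|\mathbf c\|^2/\kappa'$, and $\kappa'>2$. Hence the objective restricted to $S$ is strictly convex on the ball, and the solution is unique.

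For retained genes outside $S$, the vector $-\nabla_jf(\hat{\mathbf c})$ is interior to $\{\mathcal T=\mathbf 0\}$, which is the subdifferential of the penalty at zero. Near $\hat{\mathbf c}$, setting these blocks to zero therefore does not increase the objective. Thus $\hat{\mathbf c}$ is a local minimizer.

**Approximation.** Put $\tilde{\mathbf c}_j=I(j\in\mathcal D)\mathcal T(\mathbf U_j)$, $\tilde{\mathbf c}_E=\mathbf U_E'$ and $\varrho=\|\hat{\mathbf c}-\tilde{\mathbf c}\|_2$. Given $\mathcal O$ and all the $(\mathbf U_j,\mathbf V_j)$, the vector $\tilde{\mathbf c}$ is fixed. For each training subject, the $X_{ij}$ are then independent Gaussian variables with means $\mathbf o_i^\top\mathbf U_j$ and variances at most one. Consequently,
$$\|\mathbf W\tilde{\mathbf c}\|_\infty=\tilde O(\sqrt{k/n}),\qquad \|\mathbf W\hat{\mathbf c}\|_\infty\le\tilde O(\sqrt{k/n})(1+\varrho).$$

Since $\|\hat{\mathbf c}\|_2=\tilde O(\sqrt k)$, (10) and (11) give $\|\mathbf r_S(\hat{\mathbf c})\|_2\le\tilde O(k/\sqrt n)(1+\varrho)$. By (8) and (12), $\varrho$ satisfies the same bound. Therefore $\varrho=\tilde O(n^{-2\epsilon_0})$, and
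$$\|\hat{\mathbf c}-\tilde{\mathbf c}\|_1=\tilde O(n^{-2\epsilon_0}\sqrt k).$$

All the $(\mathbf U_j,\mathbf V_j)$ lie in the ball of radius $2a$. Within that ball, a shell of width $x\le1$ around the screening boundary has volume $xp^{o(1)}$. By the density bound in Lemma 2, the expected number of genes of $S$ in this shell is at most $xkp^{o(1)}$. Thus (9) gives
$$\sum_j\|\tilde{\mathbf c}_j-\mathbf c_j^\circ\|=\tilde O(k/\sqrt n+k/\sqrt d).$$
Both $k/n$ and $k/d$ are polynomially small, the latter by Lemma 1(i). This proves the stated bound.

Finally, apply the same volume argument to a shell of width $\tilde O(n^{-\epsilon_0})$ around the boundary of the convex set $\{\mathcal T=\mathbf 0\}$. It shows that the supports of $(\hat{\mathbf c}_j)$ and $(\mathbf c_j^\circ)$ differ in $o_p(k)$ genes. The size of the latter support is binomial with mean $k\to\infty$. ∎

### S.5 The C-index

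Put $s^2=\mathrm{tr}\,\boldsymbol\Omega$ and $\bar{\boldsymbol\Omega}=\boldsymbol\Omega/s^2$. By Lemma 2(ii) and Condition 2, $\mathbf F_i^\top\bar{\boldsymbol\Omega}\mathbf F_i$ is bounded away from zero and infinity. So are the eigenvalues of
$$\mathbf J=(2\pi)^{-1/2}\,\mathbb E\{\mathbf F_1\mathbf F_1^\top(\mathbf F_1^\top\bar{\boldsymbol\Omega}\mathbf F_1+\mathbf F_2^\top\bar{\boldsymbol\Omega}\mathbf F_2)^{-1/2}\}.$$

For the testing subjects, let $\boldsymbol\xi_i$ be i.i.d. $N(\mathbf 0,\mathbf I_{q+1})$ and independent of the data. For $\theta=(\mathbf A,\mathbf v,\boldsymbol\Delta)$, let $C(\theta)$ be the C-index of the scores
$$z_i(\theta)=\mathbf F_i^\top\mathbf A\boldsymbol\xi_i+\mathbf E_i^\top\mathbf v+\hat M_i\mathbf F_i^\top\boldsymbol\Delta\mathbf F_i.$$
Put $\theta_0=(\bar{\boldsymbol\Omega}^{1/2},\mathbf 0,\mathbf 0)$ and $\hat\mu=\sum\hat w_{ii'}(\hat M_i-\hat M_{i'})/\sum\hat w_{ii'}$. By (7) and the law of large numbers, $\hat\mu\to_p\mu$.

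**Lemma 4** *For fixed $\epsilon>0$, uniformly over $\|\theta-\theta_0\|\le n^{-\epsilon}$,*
$$C(\theta)=C(\theta_0)+\hat\mu\langle\mathbf J,\boldsymbol\Delta\rangle+O_p(n^{-\epsilon/2})\|\boldsymbol\Delta\|+o_p(n^{-1/2}).$$
*Moreover, $\sqrt{n_2}\{C(\theta_0)-1/2\}\to_dN(0,\sigma^2)$.*

*Proof* Condition on all the $(Y_i,\delta_i)$. The weights and residuals are then fixed, and the $(\mathbf F_i,\boldsymbol\xi_i)$ are i.i.d. We may assume that the weights are bounded and that their average is bounded away from zero.

Given also $\mathbf F_i$ and $\mathbf F_{i'}$, the difference $z_i(\theta)-z_{i'}(\theta)$ is Gaussian with variance bounded away from zero. When $\boldsymbol\Delta=\mathbf 0$, exchangeability gives $\Pr(z_i>z_{i'})=1/2$. Applying the mean value theorem to the normal distribution function gives
$$\Pr\{z_i(\theta)>z_{i'}(\theta)\}=\tfrac12+(\hat M_i-\hat M_{i'})\langle\mathbf J,\boldsymbol\Delta\rangle+O(n^{-\epsilon}\log^2n)\|\boldsymbol\Delta\|.$$
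This proves the expansion for the conditional mean.

A given pair is ordered differently by $\theta$ and $\theta_0$ with probability $O(n^{-\epsilon}\log n)$. An average over all pairs is a convex combination of averages over $\lfloor n_2/2\rfloor$ disjoint pairs. By Jensen's inequality, it obeys the same Bernstein bound as those averages (Hoeffding 1963). Hence $C(\theta)-C(\theta_0)$ deviates from its conditional mean by $\tilde O(n^{-(1+\epsilon)/2}+n^{-1})$, uniformly over a grid of mesh $n^{-2}$.

Moving $\theta$ to the nearest grid point changes only pairs with $|z_i-z_{i'}|\le n^{-1}$ at that point. By the same inequality, their proportion is uniformly $\tilde O(n^{-1})$. This proves the expansion.

The $z_i(\theta_0)$ are continuous, i.i.d. and independent of the outcomes, so they can be replaced by uniform variables. Replacing $\hat w$ by $w$ changes the centered pair average by a term with conditional variance $o_p(n^{-1})$. The central limit theorem for U-statistics then gives the limit $N(0,\sigma^2)$. ∎

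### S.6 Proofs of Theorems 1 and 2

Define
$$\mathbf A=s^{-1}\Big(\sum_j\hat{\mathbf c}_j\hat{\mathbf c}_j^\top\Big)^{1/2},\qquad \mathbf D=s^{-1}\sum_j\hat{\mathbf c}_j\mathbf V_j^\top,\qquad \mathbf D^\circ=s^{-1}\sum_j\mathbf c_j^\circ\mathbf V_j^\top.$$
Lemmas 2 and 3 and Chebyshev's inequality give
$$\mathbf A^2=\bar{\boldsymbol\Omega}+\tilde O(k^{-1/2}),\qquad \mathbf D=\mathbf D^\circ+o_p(1),\qquad \mathbf D^\circ=\boldsymbol\Gamma/s+\tilde O(1).\tag{14}$$

Condition on $\mathcal O$, the training genes and the $\mathbf V_j$. This fixes $\hat{\mathbf c}$, and it leaves the distribution of the Gaussian vectors $(\mathbf I-\mathbf O_2\mathbf O_2^\top)\mathbf X_j^{(2)}$ unchanged. Put $\boldsymbol\Xi=\sum_i\boldsymbol\xi_i\mathbf o_i^\top$, which is a standard Gaussian matrix. The testing vectors $s^{-1}\sum_jX_{ij}\hat{\mathbf c}_j$ have the same joint conditional law as
$$\mathbf A\boldsymbol\xi_i+(\mathbf D-\mathbf A\boldsymbol\Xi)\mathbf o_i.$$
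The C-index is invariant under positive scaling. We may therefore take $\hat C=C(\theta)$, where
$$\theta=\big(\mathbf A,\ \hat{\mathbf c}_E/s,\ (\mathbf D-\mathbf A\boldsymbol\Xi)(\bar\delta\,\mathbf R_2^\top\mathbf R_2)^{-1/2}\big).$$

By (14) and the Hölder continuity of the matrix square root, $\|\theta-\theta_0\|$ is polynomially small. Lemma 4 yields
$$\sqrt{n_2}(\hat C-\tfrac12)=\zeta_n+\hat\mu\bar\delta^{-1/2}\langle\mathbf J,\mathbf D^\circ\rangle+o_p(1+\mathrm{tr}\,\boldsymbol\Gamma/s),\tag{15}$$
where
$$\zeta_n=\sqrt{n_2}\{C(\theta_0)-\tfrac12\}-\hat\mu\bar\delta^{-1/2}\langle\mathbf J,\bar{\boldsymbol\Omega}^{1/2}\boldsymbol\Xi\rangle=O_p(1).$$

By (2), $\sqrt{n_2}B_n=\mu\bar\delta^{-1/2}\langle\mathbf J,\boldsymbol\Gamma\rangle/s$. This is of the order of $\mathrm{tr}\,\boldsymbol\Gamma/s=p^{\alpha-\beta/2+o(1)}$. Thus, for all values of $\alpha$,
$$\hat C-\tfrac12=\{1+o_p(1)\}B_n+\tilde O(n^{-1/2}).\tag{16}$$
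This proves Theorem 1(c).

Now let $2\alpha<\beta$. The i.i.d. sum $\langle\mathbf J,\mathbf D^\circ\rangle=s^{-1}\sum_j\mathbf c_j^{\circ\top}\mathbf J\mathbf V_j$ has mean $o(1)$. The fourth moments of its terms sum to at most $p^{-\beta+o(1)}$. We claim that its variance is $v_n+o(1)$, where $v_n=\mathrm{tr}(\mathbf J\bar{\boldsymbol\Omega}\mathbf J)\asymp1$.

The matrix $\mathbb E\{(\mathbf V\mathbf V^\top-\mathbf I)I(\|\mathbf Z_{\mathcal K}\|>t)\mid\mathbf U=a\mathbf u\}$ is supported on $\mathcal K\times\mathcal K$. It changes only in sign when the screening event is replaced by its complement. One of these two events forces $\|\mathbf V\|\ge a\{|g(\|\mathbf u_{\mathcal K}\|)|-o(1)\}$. The variance therefore differs from $v_n$ by at most
$$o(1)+p^{1-\beta+o(1)}\,\mathbb E\big[\|\{\mathbf J\mathcal T(\mathbf U)\}_{\mathcal K}\|^2\,p^{-g(\|\mathbf U_{\mathcal K}\|/a)^2}\big].$$
The event $\mathcal T_{\mathcal K}\ne\mathbf 0$ contributes at most $p^{\alpha-\beta+o(1)}$. The event that $\mathcal T_{\mathcal K}=\mathbf 0$ and $\mathcal T\ne\mathbf 0$ has positive probability in only two cases.

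- For MCP, it requires $\|\mathbf U_{\mathcal K^c}\|>L_1$. By (6), its contribution is at most $p^{1-\beta-\ell_1^2-\tau^2+o(1)}=p^{\nu_+^2-\tau^2+o(1)}$. This tends to zero because $\nu<\sqrt{1-\gamma}\,\tau$.
- For sgMCP under the interaction screen, $2\alpha<\beta$ forces $\ell_2>\sqrt\gamma\,\tau$, by Lemma 1(ii). Lemma 1(iii) then gives $\bar{\boldsymbol\Omega}=\mathbf e_0\mathbf e_0^\top+O(n^{-\epsilon})$ for some $\epsilon>0$. Hence $\mathbf J=(4\pi)^{-1/2}\mathbf I+O(n^{-\epsilon})$, and the contribution is at most $n^{-2\epsilon}p^{o(1)}$.

This proves the claim. By Lyapunov's theorem, $\langle\mathbf J,\mathbf D^\circ\rangle/\sqrt{v_n}\to_dN(0,1)$. This variable is independent of $\zeta_n$, which depends only on $\mathcal O$ and the $\boldsymbol\xi_i$.

To identify the limit of (15), let $\boldsymbol\Xi'$ be an independent copy of $\boldsymbol\Xi$. The vectors $\boldsymbol\xi_i'=\boldsymbol\xi_i+(\boldsymbol\Xi'-\boldsymbol\Xi)\mathbf o_i$ are again i.i.d. standard Gaussian and independent of $\mathcal O$. The C-index $C'$ of the scores $\mathbf F_i^\top\bar{\boldsymbol\Omega}^{1/2}\boldsymbol\xi_i'$ thus has the same law as $C(\theta_0)$. Lemma 4 also gives
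$$\sqrt{n_2}(C'-\tfrac12)=\zeta_n+\mu\bar\delta^{-1/2}\langle\mathbf J,\bar{\boldsymbol\Omega}^{1/2}\boldsymbol\Xi'\rangle+o_p(1).$$
The inner product here is $N(0,v_n)$ and independent of $\zeta_n$. Comparison with (15) shows that $\hat C$ and $C'$ have the same limiting law, which proves Theorem 1(b).

Theorem 2 follows from Theorem 1 and Lemma 1(ii). ∎

### S.7 Proof of Theorem 3

Consider sgMCP first. By Lemma 1(iii) and the bounds in the proof of Lemma 2, the expectations defining $k$, $\boldsymbol\Omega$ and $\boldsymbol\Gamma$ concentrate near the points
$$(\mathbf U_{\mathcal K},\mathbf V_{\mathcal K})/a=\pm\big((\ell_2+\varsigma\ell_1)\mathbf e_l,\ g^*\mathbf e_l\big),\qquad l=1,\ldots,q.$$
Outside any fixed neighborhood of these points, the contribution is smaller by a power of $p$. We may thus restrict attention to neighborhoods that shrink sufficiently slowly.

Fix such a value of $(\mathbf U_{\mathcal K},\mathbf V_{\mathcal K})$ that passes the screen. The coordinate $U_0$ remains standard normal. By (1), the gene is selected exactly when $|U_0|>y$, where $y\sim a\ell_1\sqrt{1-\varsigma^2}$. Given selection, $y(|U_0|-y)$ converges to a standard exponential variable, with convergence of all moments.

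The Lipschitz property gives $\|\mathbf c^\circ\|=O(|U_0|-y)$. When $0<|U_0|-y\le1$, the optimality condition for $\mathcal T$ reads
$$\mathrm{ST}(\mathbf U)=L_1\frac{\mathbf c^\circ}{\|\mathbf c^\circ\|}+\mathrm{diag}\Big(1-\frac1{\kappa'},1-\frac2{\kappa'},\ldots,1-\frac2{\kappa'}\Big)\mathbf c^\circ.$$
Thus $\mathbf c^\circ/\|\mathbf c^\circ\|=\mathrm{ST}(\mathbf U)/L_1+o(1)$. Taking norms also shows that $\|\mathbf c^\circ\|/(|U_0|-y)$ converges uniformly to a positive constant.

The first two moments of the exponential law now give $p\,\mathbb E\|\mathbf c^\circ\|\sim s\sqrt{k/2}$. Since $\Gamma_{00}=0$, we obtain
$$\bar{\boldsymbol\Omega}\to\mathrm{diag}(1-\varsigma^2,\varsigma^2/q,\ldots,\varsigma^2/q),\qquad \mathrm{tr}\,\boldsymbol\Gamma/s\sim\varsigma g^*a\sqrt{k/2}.$$
Substitution in (2) and (16) proves (5).

For MCP and grMCP, Lemma 1(i) gives $1-\beta=\ell_1^2$. Selection requires $\|\mathbf U\|>L_1$, so for every $\epsilon>0$,
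$$p\,\mathbb E\{\|\mathbf V\|^2I(\mathbf c^\circ\ne\mathbf 0,\ \|\mathbf V\|>\epsilon a)\}\le p^{\beta-\epsilon^2+o(1)}.$$
Hence $p\,\mathbb E\{\|\mathbf V\|^2I(\mathbf c^\circ\ne\mathbf 0)\}=o(k\log p)$. The Cauchy–Schwarz inequality gives $\mathrm{tr}\,\boldsymbol\Gamma/s=o(\sqrt{k\log p})$, and (16) gives the stated bound for these two methods.

Finally, Theorem 2 gives $\alpha=\beta$ for grMCP and $\alpha<\beta$ for MCP. By (16), the inflation of grMCP exceeds $|\hat C_{\rm MCP}-1/2|$ by a power of $p$. This proves the ordering. ∎
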